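# Beyond four copies: torsion of every order in multipartite entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allcock, Doriguello, Ivanyos, and Santha used Lagrange's four-square theorem to turn four copies of a qudit stabiliser state into four copies of its complex conjugate. Their unitary acts site by site, so distant parties sharing the state can apply it without communicating. This suggests a general question: if $k$ copies of one multipartite state are locally equivalent to $k$ copies of another, what can the least such $k$ be? A theorem in the literature asserts that it is always $1$. We show that it can be any positive integer. More precisely:

- For every $r$ there are pure states $|\psi\rangle,|\phi\rangle$ of at most $4r+1$ parties such that $|\psi\rangle^{\otimes k}$ can be converted into $|\phi\rangle^{\otimes k}$, by local unitaries or by LOCC, if and only if $r$ divides $k$. With at most $8r+1$ parties one can take $|\phi\rangle=|\psi^*\rangle$;
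- The number of copies needed to conjugate stabiliser states of qudit dimension $d$ locally is exactly $1$, $2$ or $4$, depending on $d$. Four copies are necessary precisely when $4\mid d$;
- With four parties, explicit states of eight qudits need two or four copies, and local unitary equivalence can be catalysed;
- With three parties, neither extra copies nor catalysts ever create a local unitary equivalence.

## 1 Introduction

Two multipartite pure states carry the same entanglement when they differ by a product of local unitaries, which we write as $\psi\cong\phi$. Parties holding several copies can act jointly on their shares, and it is natural to ask whether this creates new equivalences. For two parties it does not, by the Schmidt decomposition. Qiao, Sun, and Yu [QSY14, Theorem 3.2] state that the same holds for any number of parties.

The qudit Bell sampling routine of Allcock, Doriguello, Ivanyos, and Santha [ADIS25] gives a reason to look again. From a $4\times4$ matrix with $\mathbf R^\top\mathbf R=-\mathbf I \bmod d$, they build a unitary $\mathcal B_{\mathbf R}$ that sends $|\mathcal S\rangle^{\otimes4}$ to $|\mathcal S^*\rangle^{\otimes4}$, up to a Pauli operator, for every stabiliser state $|\mathcal S\rangle$. This unitary only couples the four copies of each qudit. Hence $\mathcal S^{\otimes4}\cong(\mathcal S^*)^{\otimes4}$ however the qudits are distributed among parties.

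In this work we ask whether this number four belongs to the states or only to the method, and which other numbers can take its place.

### 1.1 The order of a pair of states

Define the *order* of a pair of states as
$$\operatorname{ord}(\psi,\phi)\triangleq\min\{k\ge1:\psi^{\otimes k}\cong\phi^{\otimes k}\},$$
or $\infty$ if there is no such $k$. We call $\operatorname{ord}(\psi,\psi^*)$ the *chirality order* of $\psi$. When the order is a finite number $r$, exact conversion of $k$ copies by local operations and classical communication (LOCC) is possible if and only if $r\mid k$ (Lemma 3). Our main result determines the possible orders. Below, $\varphi$ is Euler's totient function.

**Result 1.** *For every $r\ge2$ there are states $|\psi_j\rangle$, $j\in\mathbb Z_r$, of $4\varphi(r)+1$ finite-dimensional parties such that $\psi_j^*\cong\psi_{-j}$ and*
$$\psi_{j_1}\otimes\cdots\otimes\psi_{j_k}\cong\psi_{l_1}\otimes\cdots\otimes\psi_{l_k}\iff j_1+\cdots+j_k\equiv l_1+\cdots+l_k \pmod r .$$
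*Every positive integer is therefore the order of a pair of states, and also the chirality order of a state.*

The label $j$ behaves as a charge that is conserved modulo $r$. The parties can move it from one copy to another, yet no real-valued additive invariant of entanglement detects it. Far fewer parties often suffice: nine give order $12$, seventeen give order $240$, and forty-nine give order $65520$.

The proof works with a complete family of polynomial invariants. For the states we build, each invariant is a sum over a finite abelian group attached to a simplicial space. Gauss sums, which govern stabiliser states, only have eighth roots of unity as phases. We therefore use sums of the form
$$\sum_{\xi,\eta}\omega_r^{\,\ell(\eta)-B(\xi,\eta)+jB(\xi,\xi)},\qquad \omega_r\triangleq e^{2\pi i/r},$$
with $\ell$ additive and $B$ symmetric and bi-additive. Summing over $\eta$ forces $B(\xi,\cdot)=\ell$, and all solutions $\xi$ have the same value of $B(\xi,\xi)$. So $j$ enters only through an $r$-th root of unity. The difficulty is to find a locally computable $\ell$ that is additive on every space, yet makes this root primitive on at least one. We obtain it from Chern classes in K-theory with finite coefficients.

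Our local dimensions are large, and we have not tried to bound them. Whether the finite orders are bounded for each fixed number of parties, from four onwards, is left open.

**Related work.** Result 1 contradicts [QSY14, Theorem 3.2]. The argument there compares the two states using polynomials that need not extend to invariants of the multi-copy local unitary group. Neven, Gunn, Hebenstreit, and Kraus [NGHK20] studied joint transformations of several multipartite states, including catalytic LOCC conversions.

Vardhan, Shi, Kim, and Zou [VSKZ25] call a state *chiral* if $\psi\not\cong\psi^*$, and showed that qubit stabiliser states are never chiral. Ellison et al. [ELL+26] found four-party mixed qudit stabiliser states that are chiral. After purification, their examples combined with [ADIS25] already give an order greater than $1$ with five parties. That route cannot give an order that does not divide $4$.

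Several of our tools are borrowed. The state sums are those of Dijkgraaf and Witten [DW90] and Quinn [Qui95]. The encoding of manifolds by permutations is classical [FGG86], and Del Zotto, Gadde, and Putrov [DGP26] relate entanglement invariants to partition functions and bordism. The solutions $\xi$ above are analogues of Wu classes, and the congruence we use is familiar from Adams' work on the $J$-homomorphism [Ada65]. Deducing cancellation laws from multiplicative invariants goes back to Lovász [Lov67].

### 1.2 Stabiliser states and few parties

We next return to stabiliser states, and then find the least number of parties at which extra copies matter. Table 1 collects the results.

#### 1.2.1 Conjugating stabiliser states

Let
$$\kappa(d)\triangleq\begin{cases}4&\text{if }4\mid d,\\ 2&\text{if }4\nmid d\text{ and some prime }p\equiv3\ (\mathrm{mod}\ 4)\text{ divides }d,\\ 1&\text{otherwise.}\end{cases}$$

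**Result 2.** *The chirality order of every stabiliser state of qudit dimension $d$ divides $\kappa(d)$. For every $d\geq 2$, some five-party stabiliser state attains $\kappa(d)$.*

Thus for $4\mid d$ the four copies in [ADIS25] cannot be reduced by any exact local protocol, even one that is non-Clifford and designed for a single known state.

#### 1.2.2 Four parties

Give two qudits to each of four parties and let
$$|D_d\rangle\triangleq d^{-3/2}\sum_{x,y,z=0}^{d-1}\omega_d^{\,x\lfloor (y+z)/d\rfloor}\,|y,z\rangle\,|x+y,z\rangle\,|x,y+z\rangle\,|x,y\rangle, \tag{1}$$
with the labels inside kets read modulo $d$. Let $|T_d\rangle$ be the same state without the phases.

**Result 3.** *The chirality orders of $D_3$ and $D_4$ are $2$ and $4$, respectively. Moreover, $T_2\not\cong D_2$ but $T_2\otimes D_2\cong D_2\otimes D_2$.*

#### 1.2.3 Three parties

**Result 4.** *Let $\psi,\phi,\chi$ be tripartite pure states. If $\psi^{\otimes k}\cong\phi^{\otimes k}$ for some $k\geq1$, or if $\psi\otimes\chi\cong\phi\otimes\chi$, then $\psi\cong\phi$.*

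So the statement of [QSY14] is true for three parties and false for any larger number. To prove Result 4, we deform each invariant analytically, keeping it multiplicative, until it becomes positive.

| Parties | States | Work | Conclusion |
|---|---|---|---|
| any | qubit stabiliser | [VSKZ25] | chirality order $1$ |
| any | qudit stabiliser | from [ADIS25] | chirality order divides $4$ |
| $5$ | qudit stabiliser | from [ELL+26] | chirality order can exceed $1$ |
| $\ge5$ | qudit stabiliser | **Theorem 11** | largest chirality order is $\kappa(d)$ |
| $3$ | all | **Theorem 15** | every finite order is $1$; no catalysis |
| $4$ | Eq. (1) | **Theorem 12** | orders $2$ and $4$; catalysis |
| $4\varphi(r)+1$ | Section 3 | **Theorem 8** | order $r$ |

*Table 1: Known and new results on local unitary equivalence of several copies of pure states.*

## 2 Preliminaries

All Hilbert spaces are finite-dimensional, and a *state* is a unit vector. Parties are numbered $0,\dots,n$. In $\psi\otimes\phi$, each party holds its share of both factors. When comparing two states we enlarge the local spaces to equal dimensions. We use the Gauss sums $G_e\triangleq\sum_{x\in\mathbb Z_e}\omega_e^{x^2}$, for which $G_2=0$, $G_4=2(1+i)$, and $G_p=i\sqrt p$ for primes $p\equiv3\pmod 4$.

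### 2.1 Local unitary invariants

Given a tuple $\pi=(\pi_0,\dots,\pi_n)$ of permutations of $\{1,\dots,m\}$, define
$$Z_\pi(\psi)\triangleq\langle\psi|^{\otimes m}(\pi_0\otimes\cdots\otimes\pi_n)|\psi\rangle^{\otimes m},$$
where $\pi_i$ moves the $a$-th copy of party $i$'s system to position $\pi_i(a)$. Directly from the definition,
$$Z_\pi(\psi\otimes\phi)=Z_\pi(\psi)Z_\pi(\phi),\qquad Z_\pi(\psi^*)=\overline{Z_\pi(\psi)}. \tag{2}$$
The $Z_\pi$ span the polynomial invariants of the local unitary group. Since this group is compact, they separate its orbits.

**Fact 1** ([GRB98, Rai00]). *$\psi\cong\phi$ if and only if $Z_\pi(\psi)=Z_\pi(\phi)$ for all $m$ and $\pi$.*

**Fact 2** ([BPR+00]). *Let two pure states have the same entropy at each party. If one can be converted into the other exactly and with certainty by LOCC, then they are local unitary equivalent.*

**Lemma 3.** *Suppose $r=\operatorname{ord}(\psi,\phi)$ is finite. For $k\ge1$ the following are equivalent:*

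*(a) $r\mid k$;*

*(b) $\psi^{\otimes k}\cong\phi^{\otimes k}$;*

*(c) $\psi^{\otimes k}$ can be converted into $\phi^{\otimes k}$ exactly and with certainty by LOCC.*

*Proof.* By Fact 1 and (2), statement (b) says that $Z_\pi(\psi)^k=Z_\pi(\phi)^k$ for all $\pi$. This holds for $k=r$. Hence the same invariants vanish for both states, and the remaining ratios $Z_\pi(\psi)/Z_\pi(\phi)$ generate a finite cyclic group. Then (b) holds exactly when the size of this group divides $k$. That size must be $r$, which proves (a)$\Leftrightarrow$(b).

Entropy is additive, so $\psi$ and $\phi$ have the same entropy at each party. Fact 2 now gives (c)$\Rightarrow$(b), and the converse is trivial. ∎

### 2.2 Invariants as state sums

Take $m$ black and $m$ white copies of the ordered $n$-simplex. For each $i$ and $a$, glue the $i$-th facet of black simplex $a$ to the $i$-th facet of white simplex $\pi_i(a)$, preserving the order of the vertices. Call the resulting complex $X_\pi$. It need not be a manifold. However, the sum of the black simplices minus the sum of the white ones is always an integral $n$-cycle. We write $\int_\pi$ for evaluation on this cycle.

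**Fact 4** (see [FGG86]). *Every closed connected oriented smooth $n$-manifold is homeomorphic to some $X_\pi$, with $\int_\pi$ being evaluation on its fundamental class.*

To find $\pi$, take the barycentric subdivision of a smooth triangulation. Number each vertex by the dimension of the face whose barycentre it is. Colour an $n$-simplex black if this ordering agrees with the orientation, and white otherwise.

Let $M$ be a simplicial set with face maps $\partial_i$ and a finite set $M_k$ of simplices in each degree $k$. For $f:M_n\to\mathbb Z_r$, define the unnormalised $(n+1)$-party vector
$$|\psi_f\rangle\triangleq\sum_{y\in M_n}\omega_r^{f(y)}\,|\partial_0y\rangle|\partial_1y\rangle\cdots|\partial_ny\rangle .$$

**Lemma 5.** *For all $\pi$, $\;Z_\pi(\psi_f)=\sum_{g}\omega_r^{\int_\pi g^*f}$, where $g$ runs over the simplicial maps $X_\pi\to M$.*

*Proof.* Expand the $a$-th ket over $y_a\in M_n$ and the $a$-th bra over $y'_a\in M_n$. A term survives exactly when $\partial_iy_a=\partial_iy'_{\pi_i(a)}$ for all $i,a$. This is the condition for the simplices to define a map $g:X_\pi\to M$. The exponent of the term is $\sum_af(y_a)-\sum_af(y'_a)=\int_\pi g^*f$. ∎

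For example, let $M_k$ be the set of $\mathbb Z_d$-valued $j$-cocycles on the $k$-simplex, with $\partial_i$ the restriction to a facet. A map $X_\pi\to M$ is then simply a $j$-cocycle on $X_\pi$. Sections 4 and 5 use only this case.

## 3 A Conserved Charge of Every Order

In this section we prove Result 1. We first turn cohomology classes into states, then construct the classes we need, and finally compute the invariants.

### 3.1 States from cohomology classes

Let $[X,Y]$ denote the set of homotopy classes of maps $X\to Y$.

**Lemma 6.** *Let $Y$ be a loop space with finitely many components and finite homotopy groups, and let $n\geq1$. There are $(n+1)$-party vectors $|\psi_\alpha\rangle$, for $\alpha\in H^n(Y;\mathbb Z_r)$, and numbers $c_\pi>0$ independent of $\alpha$, such that*
$$Z_\pi(\psi_\alpha)=c_\pi\sum_{g\in[X_\pi,Y]}\omega_r^{\int_\pi g^*\alpha}\qquad\text{for all }\pi.$$
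*Each group $[X_\pi,Y]$ is finite.*

*Proof.* See Appendix A. ∎

### 3.2 Additive classes from K-theory

We use three standard facts about complex K-theory (see [Ati67] for the first two).

- It is represented by $\mathbb Z\times BU$, which is an infinite loop space by Bott periodicity.
- For a finite complex $P$, the ring $K(\mathbb{CP}^N\times P)$ is a free $K(P)$-module on $1,L,\dots,L^N$, where $L$ is the hyperplane bundle.
- The total Chern class satisfies $c(\xi+\eta)=c(\xi)c(\eta)$.

Write $x=c_1(L)$.

**Lemma 7.** *For every $r\ge2$ there are a loop space $Y_0$ as in Lemma 6 and classes $\sigma_i\in H^{2i}(Y_0;\mathbb Z_r)$, $i\ge1$, with the following properties. For a finite complex $X$, write $\mathcal K(X)\triangleq[X,Y_0]$ and $\sigma_i(\xi)\triangleq\xi^*\sigma_i$.*

*(a) The group $\mathcal K(X)$ is abelian, and each $\sigma_i:\mathcal K(X)\to H^{2i}(X;\mathbb Z_r)$ is additive.*

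*(b) The group $\mathcal K(\mathbb{CP}^N)$ is generated by elements $\xi_0,\dots,\xi_N$ with $\sigma_i(\xi_t)=t^ix^i$.*

*Proof.* Let $P$ be a circle with a disc attached by a map of degree $2r$. Then $K^{-1}(P)=0$ and $\widetilde K(P)\cong H^2(P;\mathbb Z)\cong\mathbb Z_{2r}$. The group $\widetilde K(P)$ is generated by $E-1$, where $E$ is a line bundle whose first Chern class generates $H^2(P;\mathbb Z)$.

Modulo $r$, the cellular differentials of $P$ vanish. So $H^*(P;\mathbb Z_r)$ is free on $1$, a class $u$ of degree one, and $h=c_1(E)\bmod r$. We claim that
$$u^2=uh=h^2=0. \tag{3}$$
The last two products vanish for degree reasons. The class $u$ is the reduction of some $\tilde u\in H^1(P;\mathbb Z_{2r})$. Graded commutativity gives $2\tilde u^2=0$ in $H^2(P;\mathbb Z_{2r})=\mathbb Z_{2r}$. Thus $\tilde u^2\in\{0,r\}$, and it reduces to zero modulo $r$.

Let $Y_0$ be the space of based maps $P\to BU$. It is an infinite loop space. Its homotopy groups, including the group of components, are $\widetilde K(\Sigma^kP)$ for $k\ge0$. These equal $\mathbb Z_{2r}$ for even $k$ and $0$ for odd $k$. By adjunction,
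$$\mathcal K(X)=\ker\big(K(X\times P)\to K(X\times\{\mathrm{pt}\})\big).$$
By the Künneth formula, the total Chern class of $\xi\in\mathcal K(X)$, taken modulo $r$, has a unique expression
$$c(\xi)=1+a(\xi)u+b(\xi)h,\qquad a(\xi),b(\xi)\in H^*(X;\mathbb Z_r).$$
Let $\sigma_i(\xi)$ be $(-1)^i$ times the part of $b(\xi)$ of degree $2i$. The same definition applied to the evaluation map $Y_0\times P\to BU$ gives the universal class $\sigma_i$. By (3) and $c(\xi+\eta)=c(\xi)c(\eta)$, the map $b$ is additive. This proves (a).

By the second fact above, $\mathcal K(\mathbb{CP}^N)$ is generated by $\xi_t\triangleq L^t(E-1)$ for $0\le t\le N$. Finally,
$$c(\xi_t)=\frac{1+tx+h}{1+tx}=1+h\sum_{i\ge0}(-tx)^i,$$
which proves (b). ∎

### 3.3 The charged states

**Theorem 8.** *Let $r\ge2$ and $s\ge1$ satisfy*
$$t^{2s}\equiv t^s\pmod r\qquad\text{for all }t\in\mathbb Z. \tag{4}$$
*Then there are $(4s+1)$-party states $|\psi_j\rangle$, $j\in\mathbb Z_r$, such that $\psi_j^*\cong\psi_{-j}$ and, for every $k\geq 1$,*
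$$\bigotimes_{a=1}^k\psi_{j_a}\cong\bigotimes_{a=1}^k\psi_{l_a}\iff\sum_{a=1}^kj_a\equiv\sum_{a=1}^kl_a\pmod r .$$

*Proof.* Apply Lemma 6 with $n=4s$ and $Y=Y_0\times Y_0$. Let $\alpha_j\in H^{4s}(Y;\mathbb Z_r)$ be the class whose pullback along a pair $(\xi,\eta)$ is
$$\sigma_{2s}(\eta)-\sigma_s(\xi)\sigma_s(\eta)+j\,\sigma_s(\xi)^2,$$
and put $|\psi_j\rangle\triangleq|\psi_{\alpha_j}\rangle$. We normalise these vectors below.

Fix $\pi$. On the finite abelian group $\mathcal K=\mathcal K(X_\pi)$, define
$$\ell(\eta)\triangleq\int_\pi\sigma_{2s}(\eta),\qquad B(\xi,\eta)\triangleq\int_\pi\sigma_s(\xi)\sigma_s(\eta).$$
By Lemma 7(a), $\ell$ is additive and $B$ is bi-additive. Also, $B$ is symmetric because $\sigma_s$ has even degree. Let
$$W_\pi\triangleq\{\xi\in\mathcal K:B(\xi,\eta)=\ell(\eta)\text{ for all }\eta\in\mathcal K\}.$$
By Lemma 6 and orthogonality of characters,
$$Z_\pi(\psi_j)=c_\pi\sum_{\xi\in\mathcal K}\omega_r^{jB(\xi,\xi)}\sum_{\eta\in\mathcal K}\omega_r^{\ell(\eta)-B(\xi,\eta)}=c_\pi|\mathcal K|\sum_{\xi\in W_\pi}\omega_r^{jB(\xi,\xi)}.$$
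For any $\xi,\xi'\in W_\pi$,
$$B(\xi,\xi)=\ell(\xi)=B(\xi',\xi)=B(\xi,\xi')=\ell(\xi')=B(\xi',\xi').$$
Call this common value $\nu_\pi$, and set $\nu_\pi=0$ if $W_\pi$ is empty. We have shown that
$$Z_\pi(\psi_j)=w_\pi\,\omega_r^{j\nu_\pi},\qquad w_\pi\triangleq c_\pi|\mathcal K||W_\pi|\ge0, \tag{5}$$
where neither $w_\pi$ nor $\nu_\pi$ depends on $j$.

Now use Fact 4 to choose $\pi^\circ$ with $X_{\pi^\circ}=\mathbb{CP}^{2s}$ and $\int_{\pi^\circ}x^{2s}=1$. By Lemma 7(b) and (4),
$$\ell(\xi_t)=t^{2s}=t^s=B(\xi_1,\xi_t)\quad\text{in }\mathbb Z_r .$$
The $\xi_t$ generate the group, so $\xi_1\in W_{\pi^\circ}$. Therefore
$$w_{\pi^\circ}>0,\qquad\nu_{\pi^\circ}=B(\xi_1,\xi_1)=1. \tag{6}$$
In particular, each $\psi_j$ is non-zero. Taking absolute values in (5) with $m=1$ shows that all the $\psi_j$ have the same norm. Normalising them only rescales each $w_\pi$ by a positive number, so (5) and (6) persist.

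By (2) and (5),
$$Z_\pi\Big(\bigotimes_{a=1}^k\psi_{j_a}\Big)=w_\pi^k\,\omega_r^{\nu_\pi\sum_aj_a}.$$
If the two sums of labels agree modulo $r$, then all invariants agree, and Fact 1 gives the equivalence. If the sums differ, then $Z_{\pi^\circ}$ separates the two states by (6). Finally, (2) and (5) give $Z_\pi(\psi_j^*)=Z_\pi(\psi_{-j})$ for all $\pi$, so $\psi_j^*\cong\psi_{-j}$. ∎

**Corollary 9.** *For every $r\ge2$ there is a pair of $(4\varphi(r)+1)$-party states of order $r$. There is also a $(4\varphi(2r)+1)$-party state of chirality order $r$.*

*Proof.* We check (4) for $s=\varphi(r)$, one prime power $p^e\mid r$ at a time. If $p\nmid t$, then $t^s\equiv1\pmod{p^e}$, since $\varphi(p^e)\mid s$. If $p\mid t$, then $t^s\equiv0\pmod{p^e}$, since $s\ge\varphi(p^e)\ge e$. Theorem 8 then gives $\operatorname{ord}(\psi_1,\psi_0)=r$.

For the second claim, use the modulus $2r$. Then $\psi_1^{\otimes k}\cong(\psi_1^*)^{\otimes k}$ if and only if $k\equiv-k\pmod{2r}$, that is, $r\mid k$. ∎

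Condition (4) also holds for $(r,s)=(12,2)$, $(240,4)$ and $(65520,12)$, which gives the figures quoted in the introduction. In the nine-party family with $r=12$, the state $\psi_2$ has chirality order $3$. Three copies of it can be conjugated locally, while four cannot.

## 4 Conjugating Stabiliser States

We now show that the four-square construction is optimal among local protocols. The upper bound is the following theorem of Allcock, Doriguello, Ivanyos, and Santha.

**Fact 10** ([ADIS25]). *Let $\mathbf R\in\mathbb Z_d^{k\times k}$ satisfy $\mathbf R^\top\mathbf R=-\mathbf I$. Define $\mathcal B_{\mathbf R}|\mathbf Q\rangle=|\mathbf Q\mathbf R\rangle$ for $\mathbf Q\in\mathbb Z_d^{N\times k}$, whose columns label $k$ registers of $N$ qudits. For every $N$-qudit stabiliser state, $\mathcal B_{\mathbf R}|\mathcal S\rangle^{\otimes k}$ equals $|\mathcal S^*\rangle^{\otimes k}$ up to a Pauli operator and a phase.*

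Such a matrix exists with $k=\kappa(d)$.

- If $\kappa(d)=4$, take the quaternion matrix of [ADIS25].
- If $\kappa(d)=2$, take $\left(\begin{smallmatrix}a&b\\ b&-a\end{smallmatrix}\right)$ with $a^2+b^2\equiv-1\pmod d$.
- If $\kappa(d)=1$, take a square root of $-1$ modulo $d$.

In the last two cases the congruence is solvable modulo each prime factor of $d$. The solutions lift to odd prime powers by Hensel's lemma and combine by the Chinese remainder theorem.

**Theorem 11.** *For every stabiliser state of qudit dimension $d$ and every partition of its qudits, the chirality order divides $\kappa(d)$. Equality holds for some five-party stabiliser state with four qudits per party.*

*Proof.* The unitary $\mathcal B_{\mathbf R}$ acts separately on each row of $\mathbf Q$, and Pauli operators are tensor products. The first claim thus follows from Fact 10 and Lemma 3.

For the second claim we may assume $\kappa(d)>1$. Let $e=4$ if $4\mid d$. Otherwise let $e$ be a prime factor of $d$ with $e\equiv3\pmod4$. Define
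$$|\mathcal S\rangle\propto\sum_b\omega_e^{\,b(012)\,b(234)}\,|\partial_0b\rangle\cdots|\partial_4b\rangle .$$
Here $b$ runs over the $\mathbb Z_d$-valued $2$-cocycles on the $4$-simplex, and $\partial_ib$ lists the values of $b$ on the four triangles of the $i$-th facet. This is a uniform superposition over a submodule of $\mathbb Z_d^{20}$, followed by the $(d/e)$-th power of a controlled-$\mathsf Z$ gate. Hence it is a stabiliser state.

The exponent is the cup product $b\cup b$, and all cohomology classes contain equally many cocycles. So Lemma 5 gives, up to a positive factor,
$$Z_\pi(\mathcal S)\propto\sum_{b\in H^2(X_\pi;\mathbb Z_d)}\omega_e^{\int_\pi b\cup b}.$$
For $X_\pi=\mathbb{CP}^2$ this is a positive multiple of $G_e$. The ratio $Z_\pi(\mathcal S)/Z_\pi(\mathcal S^*)=G_e/\overline{G_e}$ equals $i$ when $e=4$ and $-1$ otherwise. Hence $\kappa(d)$ divides the chirality order. ∎

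Adding unentangled parties does not change the order, so the bound is also attained for every larger number of parties.

## 5 Torsion and Catalysis with Four Parties

The states in (1) are the Dijkgraaf–Witten weights of a single tetrahedron with gauge group $\mathbb Z_d$. For $d=2$, the states $T_2$ and $D_2$ correspond to the toric code and the double semion model. Part (b) below reflects the familiar fact that two double semion layers are equivalent to one double semion layer and one toric code.

**Theorem 12.** *(a) $\operatorname{ord}(D_3,D_3^*)=2$ and $\operatorname{ord}(D_4,D_4^*)=4$.*

*(b) $T_2\not\cong D_2$, but $T_2\otimes D_2\cong D_2\otimes D_2$.*

*Proof.* Read $(x,y,z)$ as the values of a $1$-cocycle $a$ on the edges $01$, $12$, $23$ of a tetrahedron. The four kets in (1) describe its restrictions to the facets. Let $\beta$ be the Bockstein homomorphism of $0\to\mathbb Z_d\to\mathbb Z_{d^2}\to\mathbb Z_d\to0$. Lifting values to $\{0,\dots,d-1\}$, the cocycle representing $\beta a$ takes the value $\lfloor(y+z)/d\rfloor$ on the triangle $123$. So the exponent in (1) is $a\cup\beta a$.

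Put $H=H^1(X_\pi;\mathbb Z_d)$ and $\Lambda(a,a')\triangleq\int_\pi a\cup\beta a'$, a $\mathbb Z_d$-bilinear form on $H$. By Lemma 5, there is $\gamma_\pi>0$ with
$$Z_\pi(D_d)=\gamma_\pi\sum_{a\in H}\omega_d^{\Lambda(a,a)},\qquad Z_\pi(T_d)=\gamma_\pi|H|. \tag{7}$$
If $X_\pi$ is the lens space $S^3/\mathbb Z_d$, then $H\cong\mathbb Z_d$, and $\Lambda(a,a)$ is a unit for a generator $a$ [Hat02, Section 3.E]. For $d\le4$ the only units are $\pm1$. In that case $Z_\pi(D_d)$ is a positive multiple of $G_d$ or $\overline{G_d}$.

(a) Let $k=\kappa(d)$ and let $\mathbf R$ be as in Section 4, so that also $\mathbf R\mathbf R^\top=-\mathbf I$. The map $\mathbf a\mapsto\mathbf a\mathbf R$ permutes $H^k$, and
$$\sum_i\Lambda\big((\mathbf a\mathbf R)_i,(\mathbf a\mathbf R)_i\big)=\sum_{j,l}(\mathbf R\mathbf R^\top)_{jl}\,\Lambda(a_j,a_l)=-\sum_j\Lambda(a_j,a_j).$$
By (7), $Z_\pi(D_d)^k=\overline{Z_\pi(D_d)}{}^{\,k}$ for every $\pi$. So the chirality order divides $\kappa(d)$, which is $2$ for $d=3$ and $4$ for $d=4$. On the lens space, the ratio $Z_\pi(D_d)/Z_\pi(D_d^*)$ is $-1$ for $d=3$ and $\pm i$ for $d=4$. This gives the matching lower bounds.

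(b) Let $d=2$. Since $\beta$ is a derivation,
$$\Lambda(a,a')+\Lambda(a',a)=\int_\pi\beta(a\cup a')=0,$$
where the last step uses that a Bockstein vanishes on an integral cycle. Hence $a\mapsto\Lambda(a,a)$ is additive. By (7), $Z_\pi(D_2)$ is then either $0$ or $Z_\pi(T_2)$. In both cases $Z_\pi(T_2)Z_\pi(D_2)=Z_\pi(D_2)^2$, so Fact 1 gives the equivalence. On the lens space, $Z_\pi(D_2)=0<Z_\pi(T_2)$, so $T_2\not\cong D_2$. ∎

**Remark 13.** The one-party marginals of $D_3$ are maximally mixed. For such states, equivalence under invertible local maps implies local unitary equivalence [KN79]. Thus $D_3$ and $D_3^*$ are non-isomorphic $9\times9\times9\times9$ complex tensors whose Kronecker squares are isomorphic.

## 6 Cancellation with Three Parties

In this section we show that Theorem 12 uses as few parties as possible. A tripartite pure state is described by a completely positive map. The key step is that the leading singular part of such a map has non-negative entries in suitable bases. This is a Perron–Frobenius statement in the spirit of [EH78], and we prove the form we need directly. Inner products, norms and singular values refer to the Hilbert–Schmidt inner product.

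**Lemma 14.** *Let $\Phi(X)=\sum_jK_jXK_j^\dagger$ be non-zero, with $K_j:A\to B$. Write its singular value decomposition as $\Phi=\sum_{\lambda>0}\lambda V_\lambda$, where the $\lambda$ are distinct and the $V_\lambda$ are partial isometries. Let $\mu$ be the largest $\lambda$. Then $A$ and $B$ have orthonormal bases in which*
$$\langle b|V_\mu(|a\rangle\langle a'|)|b'\rangle\ge0\qquad\text{for all }a,a',b,b',$$
*with strict inequality for some $a=a'$ and $b=b'$.*

*Proof.* Call a pair of subspaces $(A',B')$ *invariant* if $K_jA'\subseteq B'$ and $K_j^\dagger B'\subseteq A'$ for all $j$. The pair of orthogonal complements is then invariant too. Hence $(A,B)$ is an orthogonal sum of minimal non-zero invariant pairs $(A_s,B_s)$, and $K_j=\bigoplus_sK_j^s$. Accordingly, $\Phi$ is the orthogonal direct sum of the maps
$$\Phi_{st}:\operatorname{Hom}(A_t,A_s)\to\operatorname{Hom}(B_t,B_s),\qquad X\mapsto\sum_jK_j^sX(K_j^t)^\dagger .$$

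Suppose $\Phi_{st}(X)=\mu Y$ with $\|X\|=\|Y\|=1$. Take polar decompositions $X=u|X|$ and $Y=v|Y|$, and set
$$F_j\triangleq|Y|^{1/2}K_j^t|X|^{1/2},\qquad F'_j\triangleq|Y|^{1/2}v^\dagger K_j^su|X|^{1/2}.$$
Cyclicity of the trace gives
$$\begin{aligned}\textstyle\sum_j\langle F_j,F'_j\rangle&=\langle Y,\Phi(X)\rangle=\mu,\\ \textstyle\sum_j\|F_j\|^2&=\langle|Y|,\Phi(|X|)\rangle\le\mu,\\ \textstyle\sum_j\|F'_j\|^2&=\langle|Y^\dagger|,\Phi(|X^\dagger|)\rangle\le\mu.\end{aligned}$$
So $\sum_j\|F_j-F_j'\|^2\le0$. Therefore $F_j=F_j'$ for all $j$, and both inequalities are equalities.

Equality in the first inequality means that $\Phi(|X|)=\mu|Y|$ and $\Phi^\dagger(|Y|)=\mu|X|$. In particular, $K_j|X|K_j^\dagger\le\mu|Y|$ and $K_j^\dagger|Y|K_j\le\mu|X|$. So the supports of $|X|$ and $|Y|$ form an invariant pair. By minimality, $|X|$ and $|Y|$ are positive definite on $A_t$ and $B_t$. In the same way, $|X^\dagger|$ and $|Y^\dagger|$ are positive definite on $A_s$ and $B_s$. Thus $u$ and $v$ are unitary, and $F_j=F'_j$ becomes
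$$K_j^su=vK_j^t\qquad\text{for all }j. \tag{8}$$
We have also shown that every non-zero singular vector of $\Phi_{st}$ with singular value $\mu$ is invertible. A two-dimensional complex space of square matrices contains a non-zero singular matrix. So $\mu$ has multiplicity at most one in each $\Phi_{st}$.

Call $s$ and $t$ *equivalent* if unitaries satisfying (8) exist. Call $s$ *active* if $\mu$ is a singular value of $\Phi_{ss}$. For active $s$, the argument above gives positive definite unit singular vectors $P_s$ on $A_s$ and $Q_s$ on $B_s$. It also shows that $V_\mu$ vanishes on the block $(s,t)$ unless $s$ and $t$ are active and equivalent.

In each equivalence class of active indices, choose eigenbases of $P_s$ and $Q_s$ for one representative. Transport them to the other members using (8), and choose the remaining bases arbitrarily. For equivalent active $s$ and $t$, the maps $\Phi_{st}$ and $\Phi_{ss}$ now have the same matrix. So $V_\mu$ acts on the block $(s,t)$ as $X\mapsto\operatorname{Tr}[P_sX]\,Q_s$, with $P_s$ and $Q_s$ diagonal and positive. At least one index is active, and the lemma follows. ∎

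**Theorem 15.** *Let $\psi,\phi,\chi$ be tripartite states.*

*(a) If $\psi\otimes\chi\cong\phi\otimes\chi$, then $\psi\cong\phi$.*

*(b) If $\psi^{\otimes k}\cong\phi^{\otimes k}$ for some $k\ge1$, then $\psi\cong\phi$.*

*Proof.* Name the parties $A,B,C$ and fix $\pi$. A simultaneous permutation of all three parties' copies fixes $|\psi\rangle^{\otimes m}$, so we may assume $\pi_C$ is the identity. Then $Z_\pi(\psi)=z_\pi(\rho)$, where
$$\rho\triangleq\operatorname{Tr}_C|\psi\rangle\langle\psi|,\qquad z_\pi(T)\triangleq\operatorname{Tr}[(\pi_A\otimes\pi_B)T^{\otimes m}].$$
The polynomial $z_\pi$ is defined on all operators $T$ on $A\otimes B$. It is multiplicative under tensor products and invariant under conjugation by local unitaries.

Write $\rho$ as the Choi operator $J(\Phi)=\sum_{a,a'}|a\rangle\langle a'|\otimes\Phi(|a\rangle\langle a'|)$ of a completely positive map $\Phi=\sum_\lambda\lambda V_\lambda$. For $t\in\mathbb C$, define
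$$f_\psi(t)\triangleq z_\pi\Big(\sum_{\lambda>0}\lambda^tJ(V_\lambda)\Big).$$
This is an entire function with $f_\psi(1)=Z_\pi(\psi)$. It has three further properties.

1. *It is a local unitary invariant.* Local unitaries compose $\Phi$ with unitary conjugations on both sides. These preserve the Hilbert–Schmidt inner product. So the singular values are unchanged, and each $J(V_\lambda)$ transforms in the same way as $\rho$.
2. *It is multiplicative*, that is, $f_{\psi\otimes\chi}=f_\psi f_\chi$. Indeed, singular value decompositions multiply under tensor products.
3. *It is asymptotically positive.* As $t\to+\infty$ along the reals, $\mu^{-mt}f_\psi(t)\to z_\pi(J(V_\mu))$. In the bases of Lemma 14, this limit is a sum of products of non-negative entries. One of these products is the $m$-th power of a positive diagonal entry, so the limit is strictly positive.

For (a), properties 1 and 2 give $f_\psi f_\chi=f_\phi f_\chi$. By property 3, $f_\chi$ is not identically zero. Entire functions form an integral domain, so $f_\psi=f_\phi$.

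For (b), we have $f_\psi^k=f_\phi^k$. Factoring the difference gives $f_\psi=\zeta f_\phi$ for a constant $k$-th root of unity $\zeta$. By property 3, the arguments of both functions tend to zero as $t\to+\infty$. Hence $\zeta=1$.

In both cases, setting $t=1$ gives $Z_\pi(\psi)=Z_\pi(\phi)$. Since $\pi$ was arbitrary, Fact 1 completes the proof. ∎

By purification, Theorem 15 also holds for local unitary equivalence of bipartite mixed states. Tracing out one party in Theorem 12 shows that both of its parts fail for tripartite mixed states.

## Appendix A: Finite Models of Loop Spaces

This appendix proves Lemma 6. We need a simplicial model of $Y$ that is finite in each degree and represents all homotopy classes equally often.

### A.1 Background on minimal complexes

A Kan complex is *minimal* if any two simplices that are homotopic relative to their boundary are equal. A product of minimal Kan complexes is minimal.

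**Fact 16** ([May67]).

*(a) Every Kan complex has a minimal Kan subcomplex as a deformation retract.*

*(b) A homotopy equivalence between minimal Kan complexes is an isomorphism.*

*(c) If $M$ is a Kan complex and $X$ is a simplicial set, every homotopy class of maps $|X|\to|M|$ contains a simplicial map.*

### A.2 Proof of Lemma 6

Let $M$ be a minimal deformation retract of the singular complex of $Y$. It has one vertex for each component of $Y$. Fix a boundary for a $k$-simplex. Its fillings, up to homotopy relative to the boundary, either do not exist or are in bijection with the finite $k$-th homotopy group of $Y$. By minimality, each such class contains exactly one simplex. By induction on $k$, every $M_k$ is finite. Hence the set $\operatorname{Hom}(X_\pi,M)$ of simplicial maps is finite. By Fact 16(c), it maps onto $[X_\pi,Y]$, so this group is finite too.

Represent loop multiplication by a simplicial map $M\times M\to M$, written $(y,y')\mapsto y\cdot y'$. Loops have homotopy inverses, so the shear map $(y,y')\mapsto(y,y\cdot y')$ is a homotopy equivalence of $M\times M$. By Fact 16(b), it is an isomorphism.

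It follows that for every $g\in\operatorname{Hom}(X_\pi,M)$, the map $g'\mapsto g\cdot g'$ permutes $\operatorname{Hom}(X_\pi,M)$. On homotopy classes it induces left multiplication by $[g]$ in the group $[X_\pi,Y]$. These translations act transitively, so all classes contain the same number $c_\pi>0$ of simplicial maps.

Finally, represent $\alpha$ by a normalised cocycle $f:M_n\to\mathbb Z_r$ and set $|\psi_\alpha\rangle\triangleq|\psi_f\rangle$. The number $\int_\pi g^*f=\int_\pi g^*\alpha$ depends only on the homotopy class of $g$. Grouping the terms of Lemma 5 by homotopy class gives the stated formula. ∎
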